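# Rounding algorithms and lower bounds for column generation with Penalized Knapsack pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized knapsack earns the profits of its items and pays the largest of their penalties. We study the packing of $n$ items into an unlimited number of identical penalized knapsacks. The column generation relaxation of this problem is priced by the Penalized Knapsack Problem (PKP), and we ask how its additive gap depends on the correlation between penalties and weights. The answer is given by an offline server problem. List the penalties by decreasing weight, and let $L$ be the least total upward movement with which any number of servers, starting at zero, can visit them in this order. We give a deterministic polynomial time algorithm whose solution is within $O(L\log^3 n)$ of the relaxation. Conversely, every sequence of penalties can be expanded into an instance with gap $\Omega(L)$, changing $L$ by a factor of at most 4, and it is $\mathcal{NP}$-hard to guarantee an error of at most $L/1000$. In particular, the gap is $O(\pi_{\max}\log^3 n)$ whenever the penalty is an increasing or a decreasing function of the weight, while it can be $\Omega(\pi_{\max}\sqrt n)$ in general. Here $\pi_{\max}$ is the largest penalty.

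## 1. Introduction

The Penalized Knapsack Problem (PKP) was introduced by Ceselli and Righini [3] and studied further by Della Croce, Pferschy and Scatamacchia [6]. It asks for a set of items of bounded total weight that maximizes the total profit minus the largest penalty in the set.

The applications named in [6] involve many such knapsacks at once. In batch production, a batch takes as long as its slowest product. In level strip packing, a level is as high as its tallest rectangle. PKP is then the pricing problem of a column generation scheme, as in [1]. The experiments of [6] distinguish eight types of correlation between penalties and weights, and measure how fast PKP can be solved for each. We ask a different question about these types: *how does the correlation between penalties and weights affect the quality of the bound that column generation delivers?*

With equal penalties the packing problem is bin packing. There the additive gap of the relaxation is $O(\log^2 OPT)$ by Karmarkar and Karp [10], and $O(\log OPT)$ by Hoberg and Rothvoss [9]. It was recently shown to be unbounded [11], with slowly growing lower bounds given in [7, 14].

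For arbitrary penalties, asymptotic approximation schemes were given in [2] for level strip packing and in [5] for the equivalent Train Delivery Problem. The closest earlier result is due to Rothvoß [12]. For penalties in $[0,1]$, his randomized algorithm packs all items at cost $OPT+O(OPT^{3/5})$. We know of no published bound that exploits the correlation, and of no published lower bound that grows polynomially.

We show that one efficiently computable parameter $L$ determines the worst-case gap up to a factor $O(\log^3 n)$. The upper bound holds for all instances (Theorem 3). The lower bound holds for a suitable instance built from any given sequence of penalties, and comes with a matching hardness result (Theorem 8). There are three main consequences.

- In the five types of [6] where the penalty is a function of the weight, the gap is $O(\pi_{\max}\log^3 n)$. This includes the two types in which lighter items have larger penalties.
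- If the penalties deviate by up to $\delta$ from a monotone function of the weight, an additional term $\sqrt{n\delta\pi_{\max}}$ appears, and it cannot be avoided.
- The exponent $3/5$ of [12] can be lowered to $1/2$, at the price of factors logarithmic in $n$. No smaller exponent is possible unless $\mathcal P=\mathcal{NP}$.

Our algorithm follows the scheme of [10], which alternates between grouping the items and rounding down a basic solution. The usual grouping moves each item into the place of a heavier one. Here this may increase the penalty of a knapsack, and the increases can add up over many small items. We avoid this by raising the penalties of all knapsacks in advance according to one heavy-tailed distribution, and by adapting the group sizes to the sequence of penalties.

Section 2 states the problem and defines $L$. Section 3 collects some preliminary facts. The rounding algorithm is given in Section 4 and the lower bounds in Section 5. Section 6 treats the special cases above, and Section 7 lists open questions.

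## 2. Notation and problem formulation

There are $n$ items and a capacity $c$. Item $j$ has a weight $w_j\le c$, a profit $p_j$ and a penalty $\pi_j$. All data are non-negative integers given in binary, and $\pi_{\max}:=\max_j\pi_j\ge1$. Unlike [6], we sort the items by weight,
$$w_1\ge w_2\ge\dots\ge w_n,$$
and list items of equal weight by non-increasing penalty. For a set or multiset $S$ of items, $w(S)$ and $p(S)$ denote the total weight and profit. The *largest* penalty in $S$ is $\pi(S)$, with $\pi(\emptyset)=0$.

Let $\mathcal S$ be the family of nonempty sets $S$ with $w(S)\le c$. The *Multiple Penalized Knapsack Problem* (MPKP) asks for any number of disjoint members of $\mathcal S$ that maximize the sum of the values $p(S)-\pi(S)$. Its optimal value is $z^*$. The column generation relaxation is
$$
\text{(CG)}\qquad \max\Big\{\sum_{S\in\mathcal S}\big(p(S)-\pi(S)\big)x_S\ :\ \sum_{S\ni j}x_S\le1\ \ (j=1,\dots,n),\ \ x\ge0\Big\}.
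$$
Its optimal value is $z^{CG}$, and the *gap* is $z^{CG}-z^*$.

If $p_j=\pi_j$ for all $j$, leaving an item out is equivalent to packing it alone. MPKP then amounts to partitioning all items so that $\sum_S\pi(S)$ is minimal. We call this the *partition version*. It is the problem of [2, 5, 12]. Its integer and fractional optimal costs are $C^*=\sum_j\pi_j-z^*$ and $C^{CG}=\sum_j\pi_j-z^{CG}$.

The *rise* of a sequence $\rho=(\rho_1,\dots,\rho_s)$ of non-negative numbers is
$$\sum_{i=1}^s(\rho_i-\rho_{i-1})^+,\qquad\text{where }\rho_0:=0\text{ and }a^+:=\max\{a,0\}.$$
Let $L(\rho)$ be the least possible sum of rises over all partitions of $\rho$ into subsequences. We call these subsequences *chains*. Each chain is the route of one server. For an instance of MPKP we set
$$L:=L(\pi_1,\dots,\pi_n),\qquad \lambda:=\lceil\log_2n\rceil+2 .$$

## 3. Generalities

### 3.1 Computing $L$ and solving the relaxation

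**Proposition 1.** *The rise of a sequence does not increase when entries are deleted. It is unchanged when the sequence is reversed or an entry is repeated consecutively. Moreover, $L\ge\pi_{\max}$, and an optimal partition into chains can be computed in polynomial time.*

*Proof.* The rise is half the length of the closed walk $0,\rho_1,\dots,\rho_s,0$ on the line. This gives all claims but the last.

In a partition into chains, item $j$ either has a predecessor $i<j$, at cost $(\pi_j-\pi_i)^+$, or has none, at cost $\pi_j$. No item is a predecessor twice, and every such choice of predecessors defines a partition. This is a minimum cost bipartite matching problem, much as for the offline $k$-server problem [4]. ∎

When we work within one chain, we renumber its items $1,\dots,r$. We write $t_j$ for the rise of its first $j$ penalties and $T:=t_r$, and we put $t_j:=T$ for $j>r$. Then
$$\pi_j-\pi_i\le t_j-t_i\quad\text{and}\quad \pi_j\le T\qquad(1\le i\le j\le r).\tag{1}$$

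Unless $\mathcal P=\mathcal{NP}$, PKP has no polynomial time algorithm with a bounded approximation ratio [6]. This is no obstacle to solving (CG), because an additive approximation of the pricing problem suffices.

**Proposition 2.** *A feasible solution of (CG) with value at least $z^{CG}-\pi_{\max}$ can be computed in polynomial time.*

*Proof.* The dual minimizes $\sum_j y_j$ subject to $y\ge0$ and $\sum_{j\in S}y_j\ge p(S)-\pi(S)$ for $S\in\mathcal S$. Given $y\ge0$, we first test the constraints of the singletons. If they hold, then $p_j-y_j\le\pi_{\max}$ for all $j$.

Discard the items with $p_j-y_j<0$, and round the other values $p_j-y_j$ down to multiples of $\kappa:=\pi_{\max}/(2n)$. The PKP with these profits is solved in polynomial time by dynamic programming by profits, once for each choice of the largest penalty. A solution of positive value is a violated constraint. If there is none, adding $\kappa$ to every $y_j$ gives a feasible dual solution, so $z^{CG}\le\sum_jy_j+\pi_{\max}/2$.

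As in [10], we run the ellipsoid method with this oracle and a binary search on the objective value, to precision $\pi_{\max}/2$. It generates polynomially many sets $S$ such that (CG) restricted to them has value at least $z^{CG}-\pi_{\max}$. We solve the restricted program. ∎

### 3.2 Fractional covers

A *pattern* is a multiset $S$ of items with $w(S)\le c$. A *fractional cover* of an item set $I$ gives multiplicities $x_S\ge0$ to patterns so that every item of $I$ is covered at least once, counting repetitions. Its *mass* is $\sum_Sx_S$ and its *cost* is $\sum_S\pi(S)x_S$.

Each occurrence of an item $i$ in a pattern $S$ is a *slot of $i$*. The slot has size $w_i$ and capacity $x_S$. Suppose that fractional amounts of items are sent to the slots, so that no capacity is exceeded and no item is heavier than the size of its slot. For every slot of $S$, arrange the amounts it receives along the interval $[0,x_S)$. Each point of this interval then determines a pattern. Thus $S$ splits into polynomially many patterns of total multiplicity $x_S$, and these cover everything that was sent to the slots of $S$. We call this operation *refilling*.

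## 4. A rounding approach

### 4.1 Overview

**Theorem 3.** *For every instance of MPKP, a deterministic polynomial time algorithm finds a solution of value at least $z^{CG}-73\lambda^3L$.*

The algorithm has two steps. Step 1 decides which items are packed. Step 2 packs them in at most $\lambda$ rounds, each of which halves a bound $N$ on the mass of the remaining fractional cover.

> **Algorithm 1**
>
> 1. Compute $L$, an optimal partition into chains, and the solution of Proposition 2.
> 2. *(Step 1)* Select a set $I$ of items and a fractional cover of $I$. Set $N:=2n$.
> 3. *(Step 2)* While $N\ge1$:
>    - a. Set $\eta:=12\lambda L/N$. Pack the items of $I$ with $\pi_j\le\eta$ by Next Fit.
>    - b. Divide the other items of $I$ into at most $N/2$ groups.
>    - c. Construct a fractional cover in which the items of a group are treated as identical.
>    - d. Pass to a basic solution and pack its integer part. Keep its fractional part as the new cover, and set $N:=N/2$.

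Packed items are deleted from $I$, from the patterns and from their chains. By Proposition 1, the rises of the chains always sum to at most $L$.

### 4.2 Step 1: Selecting the items

Let $x$ be the solution of Proposition 2 and let $\bar x_j:=\sum_{S\ni j}x_S\le1$. We cut each chain into segments of unit length, in the manner of Shmoys and Tardos [13].

**Proposition 4.** *In polynomial time we can find a set $I$ with $p(I)\ge\sum_jp_j\bar x_j$, together with a fractional cover of $I$ of mass at most $2n$ and cost at most $\sum_S\pi(S)x_S+2L$.*

*Proof.* Consider one chain. Arrange its items in order along an interval $[0,Y)$, where item $j$ occupies a half-open interval of length $\bar x_j$. Subdivide this interval among the slots of $j$.

For $\theta\in[0,1)$, select the items at the points $\theta,\theta+1,\theta+2,\dots$ of $[0,Y)$. No item is met twice. For uniformly random $\theta$, item $j$ is selected with probability $\bar x_j$. At most $r+1$ different selections occur, and we take the most profitable one.

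The item at $\theta$, if there is one, receives a pattern of its own, at cost at most $T$. For $i\ge1$, the item at $\theta+i$ is sent to the slot capacity lying on $[\theta+i-1,\theta+i)$. These slots are large enough, since the weights do not increase along the chain. We then refill.

For $a\in[0,Y)$ let $t(a):=t_j$, where $j$ is the item at $a$. Put $t(a):=T$ for $a\ge Y$. By (1), the item sent to point $a$ has a penalty exceeding that of the former item by at most $t(a+1)-t(a)$. The penalty of a pattern grows by at most the sum of these amounts over its slots. Hence the chain increases the cost of the refilled patterns by at most
$$\int_0^Y\big(t(a+1)-t(a)\big)\,da\le T .$$
Summing $2T$ over the chains gives the cost bound. The mass of $x$ is at most $n$, and each chain adds at most 1. ∎

### 4.3 Step 2: Halving the fractional cover

Let $x$ now be a fractional cover of the current set $I$ with mass at most $N$, where $1\le N\le2n$. Let $\eta=12\lambda L/N$, and note that $L\le2^\lambda\eta$.

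The items of $I$ weigh at most $Nc$ in total. Next Fit therefore packs those with $\pi_j\le\eta$ into at most $2N+1$ knapsacks, at cost at most
$$(2N+1)\eta\le2\lambda N\eta.\tag{2}$$
From now on every nonempty chain satisfies $\eta<T\le L$.

#### 4.3.1 Grouping the items

Consider one chain. An integer $g\ge1$ is *admissible at* position $a$ if $g=1$ or if both of the following conditions hold:
$$gT\le a\eta,\tag{3}$$
$$t_b-t_a\le\eta\,\frac{b-a}{g}\qquad\text{for all }b\ge a+g.\tag{4}$$
Starting with $a=1$, let $g$ be the largest power of two that is admissible at $a$. Form the group $\{a,\dots,a+g-1\}$, truncated at the end of the chain if necessary, and continue at $a+g$. We call $a$ the *start* and $g$ the *nominal size* of the group.

**Proposition 5.** *There are at most $N/2$ groups in total.*

*Proof.* Fix a chain and a power of two $g$. The starts of the groups of nominal size $g$ are at least $g$ apart. At each of them $2g$ is not admissible.

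If $2g$ violates (3), then $a<2gT/\eta$. There are at most $2T/\eta+1\le3T/\eta$ such starts.

Every other start $a$ has some $b\ge a+2g$ with $t_b-t_a>\eta(b-a)/(2g)$. We use the covering argument familiar from the Hardy–Littlewood maximal inequality. Take the leftmost of these starts, discard all starts in its interval $[a,b)$, and repeat. The chosen intervals are disjoint. The number of starts in $[a,b)$ is at most
$$\frac{b-a}{g}+1\le\frac{3(b-a)}{2g}<\frac{3(t_b-t_a)}{\eta}.$$
These numbers sum to at most $3T/\eta$.

So the chain has at most $6T/\eta$ groups of each nominal size. By (3) all nominal sizes are at most $n$, so at most $\lambda$ different ones occur. Summing over the chains gives at most $6\lambda L/\eta=N/2$ groups. ∎

The *type* of a group $G$ with start $a$ is an artificial item with weight $w_a$ and penalty $\pi(G)$. Each item of $G$ can take the place of its type. Moreover,
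$$\pi(G)\le\pi_a+\eta.\tag{5}$$
This is trivial for $g=1$. Otherwise it follows from (1) and from (4) with $b=a+g$.

#### 4.3.2 Covering the types

**Proposition 6.** *In polynomial time we can find patterns of types, with multiplicities, that cover the type of each group $G$ at least $|G|$ times. Their cost exceeds the cost of $x$ by at most $4\lambda N\eta$.*

*Proof.* We replace each pattern $S$ by copies of two kinds. Every copy has a *level*. A slot of a copy *accepts* a type if the weight of the type is at most the size of the slot and its penalty is at most the level.

- For $i=1,\dots,\lambda$ there is a *raised copy* with level $\pi(S)+\eta+2^i\eta$. Its multiplicity is $2^{-i}x_S$ for $i<\lambda$, and $2^{1-\lambda}x_S$ for $i=\lambda$.
- For $i=1,\dots,\lambda$ there is a *spare copy* with level $2^i\eta$ and multiplicity $2^{1-i}x_S$.

The raised copies have total multiplicity $x_S$. The sum of multiplicity times level over all copies of $S$ is
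$$\big(\pi(S)+(\lambda+2)\eta+2\lambda\eta\big)x_S\le\big(\pi(S)+4\lambda\eta\big)x_S .$$
It therefore suffices to send $|G|$ units of each type to accepting slots and to refill.

The raised copies with index at least $i$ have total multiplicity $2^{1-i}x_S$. Since $L\le2^\lambda\eta$, we obtain two properties.

(a) For $0\le\Delta\le L$, the raised copies with level at least $\pi(S)+\eta+\Delta$ have total multiplicity at least $\min\{1,\eta/\Delta\}\,x_S$. For $\Delta=0$ the minimum is read as 1.

(b) For $\eta<T\le L$, the spare copies with level at least $T$ have total multiplicity at least $(\eta/T)\,x_S$.

The types of a chain will use only slots of items of that chain. By the max-flow min-cut theorem, we have to show that for any set of groups of the chain, the slots accepting at least one of their types have a total capacity no less than the number of items in these groups.

Let the groups be $G_1,\dots,G_q$, with starts $a_1<\dots<a_q$ and nominal sizes $g_1,\dots,g_q$. We exhibit disjoint families of accepting slots.

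1. For each $i\le q$, all raised slots of item $a_i$ accept the type of $G_i$, by (5). Their capacity is at least 1.

2. Let $i<q$ and $g_i\ge2$. Put $a=a_i$, $b=a_{i+1}\ge a+g_i$ and $\Delta=t_b-t_a$. Every item $j$ with $a<j<b$ has $w_j\ge w_b$. By (5) and (1),
$$\pi(G_{i+1})\le\pi_b+\eta\le\pi_j+\eta+\Delta.$$
By (a) and (4), the raised slots of these items that accept the type of $G_{i+1}$ have capacity at least
$$(b-a-1)\min\Big\{1,\frac{\eta}{\Delta}\Big\}\ge(b-a-1)\frac{g_i}{b-a}\ge g_i-1 .$$

3. Let $g_q\ge2$. The spare slots of the items $1,\dots,a_q$ with level at least $T$ accept the type of $G_q$. By (b) and (3), their capacity is at least $a_q\eta/T\ge g_q$.

The total capacity is at least $\sum_ig_i\ge\sum_i|G_i|$, as required. A maximum flow computation gives the amounts to be sent. ∎

#### 4.3.3 Packing the integer part

*Proof of Theorem 3.* Over the patterns of Proposition 6, minimize the cost subject to covering the type of each group $G$ at least $|G|$ times. Let $x'$ be a basic optimal solution. By Proposition 5 it has at most $N/2$ positive entries.

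For each pattern $S$ take $\lfloor x'_S\rfloor$ knapsacks. Fill their slots with items of the corresponding groups for as long as these items last. The number of unpacked items of a group is at most the coverage of its type by $x'-\lfloor x'\rfloor$. Refilling $x'-\lfloor x'\rfloor$ with these items thus gives a fractional cover of mass at most $N/2$.

Consider the sum of the penalties of the packed knapsacks and the cost of the current cover. By (2) and Proposition 6, one round increases it by at most
$$6\lambda N\eta=72\lambda^2L .$$
Starting from $N=2n$, there are at most $\lambda$ rounds. The last one has $N<2$, so it forms no group, and all selected items have been packed.

By Propositions 2 and 4, the value of the solution is at least
$$z^{CG}-\pi_{\max}-2L-72\lambda^3L\ \ge\ z^{CG}-73\lambda^3L .$$
Every round passes through a basic solution with at most $n$ patterns, and no pattern has more than $n$ slots. Hence the sizes of the data remain polynomial throughout. ∎

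## 5. Lower bounds

We use the following form of Numerical 4-Dimensional Matching (N4DM). The input consists of four lists of integers $\gamma_{i,1},\dots,\gamma_{i,q}$, $i=1,\dots,4$, whose total sum is zero. The question is whether the elements can be partitioned into $q$ quadruples of sum zero, each with one element from every list. N4DM is $\mathcal{NP}$-complete: take Numerical 3-Dimensional Matching [8] with target $\beta$ and add a fourth list of $q$ copies of $-\beta$.

Given an N4DM instance and a sequence $\rho=(\rho_1,\dots,\rho_s)$ of positive integers, we create an item $j=(i,u,e)$ for every *part* $i\le4$, *position* $u\le s$ and element $e\le q$. It has $p_j=\pi_j=\rho_u$. Let
$$(\tau_1,\dots,\tau_4)=(1,2,4,-7),\qquad(\alpha_1,\dots,\alpha_4)=(1,1,1,-3),\qquad B=4\max_{i,e}|\gamma_{i,e}|+1,$$
and define
$$v_j=B\big(4^{s+1}\tau_i+4^{s-u}\alpha_i\big)+\gamma_{i,e},\qquad V=\max_j|v_j|,\qquad w_j=6V+v_j,\qquad c=24V .$$

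No five items fit into a knapsack, and four items fit exactly if their values $v_j$ have a non-positive sum. For four items we have $|\sum4^{s-u}\alpha_i|<4^{s+1}$ and $|\sum\gamma_{i,e}|<B$. So $\sum v_j$ has the sign of the first nonzero number among
$$\sum\tau_i,\qquad\sum4^{s-u}\alpha_i,\qquad\sum\gamma_{i,e},\tag{6}$$
and it is zero if all three are zero.

In order of decreasing weight, the parts appear as $3,2,1,4$. The positions increase within parts $3,2,1$ and decrease within part 4. The sequence of penalties thus consists of three copies of $\rho$ and one reversed copy, with every entry repeated $q$ times. Proposition 1 gives
$$L(\rho)\le L\le4L(\rho).\tag{7}$$

Let $Z:=\frac34\sum_j\pi_j$. For $S\in\mathcal S$ define the *excess*
$$\operatorname{ex}(S):=\pi(S)-\tfrac14\sum_{j\in S}\pi_j\ \ge0 .$$
Then $p(S)-\pi(S)=\frac34\sum_{j\in S}\pi_j-\operatorname{ex}(S)$. Hence $z^{CG}\le Z$, and a partition of all items with total excess $E$ has value $Z-E$.

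**Proposition 7.** *If the N4DM instance has a solution, then $z^*=Z$. Otherwise $z^*\le Z-L(\rho)/204$.*

*Proof.* A solution of N4DM, applied at every position, gives a partition with $E=0$.

Now assume that there is no solution. Since $p_j=\pi_j$, it suffices to consider a partition of all items. Let $E$ be its total excess. We call a knapsack *short* if it has at most three items, *regular* if it has one item from each part, and *irregular* otherwise. A short knapsack satisfies $\pi(S)\le4\operatorname{ex}(S)$.

*Irregular knapsacks.* Write $\tau(j)$ for the $\tau$-value of the part of item $j$. Four numbers from $\{1,2,4,-7\}$ sum to zero only if they are all different. By (6), the sum of the $\tau(j)$ is therefore at most $-1$ in an irregular knapsack. In a regular one it is zero. A knapsack with four items satisfies
$$\sum_{j\in S}\tau(j)\pi_j\le\pi(S)\sum_{j\in S}\tau(j)+7\sum_{j\in S}\big(\pi(S)-\pi_j\big)=\pi(S)\sum_{j\in S}\tau(j)+28\operatorname{ex}(S).$$
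A short knapsack satisfies $\sum_{j\in S}\tau(j)\pi_j\le12\pi(S)\le48\operatorname{ex}(S)$. Over all items, $\sum_j\tau(j)\pi_j=0$. Adding these relations yields
$$\sum_{S\text{ irregular}}\pi(S)\le48E .$$
Let $b_u$ be the number of items of position $u$ that lie in short or irregular knapsacks. Then
$$\sum_ub_u\rho_u\le3\sum_{S\text{ short}}\pi(S)+4\sum_{S\text{ irregular}}\pi(S)\le12\sum_{S\text{ short}}\operatorname{ex}(S)+192E.\tag{8}$$

*Regular knapsacks.* Let $u_1,\dots,u_4$ be the positions of the items of parts $1,\dots,4$ in a regular knapsack $S$. By (6),
$$4^{s-u_1}+4^{s-u_2}+4^{s-u_3}\le3\cdot4^{s-u_4},$$
and so $u_1,u_2,u_3\ge u_4$. For each $i\le3$ with $u_i>u_4$, draw an arc from $u_4$ to $u_i$. Its *length* is
$$(\rho_{u_i}-\rho_{u_4})^+\le\pi(S)-\rho_{u_4}\le4\operatorname{ex}(S).$$
We obtain an acyclic multigraph on the positions. Its total length is at most $12\sum_{S\text{ regular}}\operatorname{ex}(S)$.

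Let $m_{i,u}\le q$ be the number of items of part $i$ and position $u$ in regular knapsacks. At position $u$, the outdegree minus the indegree equals
$$3m_{4,u}-m_{1,u}-m_{2,u}-m_{3,u}\le\sum_{i=1}^3(q-m_{i,u})\le b_u .$$
The arcs can therefore be decomposed into directed paths, at most $b_u$ of which start at $u$.

*Isolated positions.* Suppose that no arc meets $u$ and that $b_u=0$. Then the items of position $u$ fill $q$ regular knapsacks by themselves. By (6), each of these has a non-positive sum of $\gamma$-values. The total is zero, so each sum is zero, which contradicts our assumption. Thus $b_u\ge1$ at every isolated position, and we add it as a path with one vertex.

The paths now visit all positions, each path in increasing order. The rise of a path is its length plus the value $\rho_u$ at its first vertex. Deleting repeated visits gives a partition of $\rho$ into chains and increases no rise. With (8) we conclude that
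$$L(\rho)\le\sum_ub_u\rho_u+12\sum_{S\text{ regular}}\operatorname{ex}(S)\le204E. \qquad∎$$

**Theorem 8.** *Let $\rho$ be any sequence of $s$ positive integers. Consider the instances with $p_j=\pi_j$ and at most four items per knapsack whose penalties form three copies of $\rho$ and one reversed copy, with every entry repeated the same number of times.*

1. *One of these instances has $16s$ items and $z^{CG}-z^*\ge L(\rho)/204\ge L/816$.*
2. *Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm finds a solution of value at least $z^*-L/1000$ for all of these instances.*

*Proof.* For part 2, apply such an algorithm to the instance constructed above. If N4DM has a solution, then by (7) the algorithm returns a value of at least $Z-L(\rho)/250$. Otherwise it returns at most $Z-L(\rho)/204$. This decides N4DM.

For part 1 we use the lists
$$(0,1,3,4),\qquad(0,1,6,7),\qquad(0,-2,12,10),\qquad(0,-9,-15,-18),$$
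which are modelled on the reduction for 4-Partition in [8]. The first three lists consist of the numbers $3\beta_1+\varphi_1$, $6\beta_2+\varphi_2$ and $12\beta_3-2\varphi_3$, with $\beta_i,\varphi_i\in\{0,1\}$. The fourth consists of the numbers $-(3\beta_1+6\beta_2+12\beta_3)$ for the four vectors $\beta\in\{0,1\}^3$ of even parity.

In a quadruple of sum zero, $\varphi_1+\varphi_2-2\varphi_3$ is divisible by 3, which forces $\varphi_1=\varphi_2=\varphi_3$. The $\beta_i$ are then those of the fourth element. So there are exactly eight such quadruples, one for each even vector and each common value $\varphi$. Every element lies in two of them. Giving each quadruple the multiplicity $1/2$ at every position shows that $z^{CG}=Z$.

Any two even vectors agree in some coordinate, so two quadruples with the same $\varphi$ share an element. Hence there are no four disjoint quadruples, and the N4DM instance has no solution. Proposition 7 and (7) complete the proof. ∎

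Since $p_j=\pi_j$, these instances belong to a class for which the problem with a single knapsack has an FPTAS [6].

## 6. Relevant special cases

We now return to the types of correlation used in [6].

**Proposition 9.** *If the sequence $\pi_1,\dots,\pi_n$ can be partitioned into $d$ monotone subsequences, then $L\le d\,\pi_{\max}$. In particular, if $\pi_j=f(w_j)$ for a monotone function $f$, then Algorithm 1 is within $73\lambda^3\pi_{\max}$ of $z^{CG}$.*

*Proof.* The rise of a monotone sequence is its largest entry. ∎

This covers the strong, inverse strong and subset-sum correlations, where $f$ increases. It also covers the constant perimeter and constant area types, where $f$ decreases. The profits may be arbitrary.

In the remaining three types, namely almost strong, weak and no correlation, the penalties are scattered around a monotone function.

**Proposition 10.** *Suppose that $f(w_j)\le\pi_j\le f(w_j)+\delta$ for all $j$, where $f\ge0$ is monotone. Then*
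$$L\le2\pi_{\max}+3\sqrt{n\delta\pi_{\max}} .$$
*Conversely, for all integers $1\le k\le H$ there is such an instance with $n=16kH$, $\delta=k$ and $\pi_{\max}=H+k$ whose gap is at least $kH/408=\Omega(\sqrt{n\delta\pi_{\max}})$.*

*Proof.* Divide $[0,\delta]$ into $d$ intervals of equal length. Form one chain for each interval, from the items whose value $\pi_j-f(w_j)$ lies in it. In each chain, the first penalty and the increases of $f$ contribute at most $2\pi_{\max}$ to the rise, and each item contributes at most $\delta/d$ more. Thus $L\le2d\pi_{\max}+n\delta/d$. Choose $d=\max\{1,\lceil\sqrt{n\delta/\pi_{\max}}\rceil\}$.

For the converse, let $\rho$ consist of $H$ repetitions of the block $H+1,\dots,H+k$, and take $f\equiv H$. A partition into at least $k/2$ chains has total rise at least $kH/2$, from the first entries alone. With fewer chains, each block has more than $k/2$ entries whose predecessor lies in the same block. Each of them contributes at least 1. In both cases we get
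$$L(\rho)\ge kH/2.\tag{9}$$
The claim follows from Theorem 8. ∎

The choice $H=k$ gives instances with gap $\Omega(\pi_{\max}\sqrt n)$. Finally, we express the error for arbitrary penalties in terms of the optimal cost, as in [12].

**Proposition 11.** *For the partition version, a solution of cost*
$$C^{CG}+O\Big(\sqrt{\pi_{\max}\,C^{CG}\,\lambda^3}+\pi_{\max}\lambda^3\Big)$$
*can be found in deterministic polynomial time. There are instances with arbitrarily large $C^{CG}/\pi_{\max}$ and gap $\Omega(\sqrt{\pi_{\max}C^{CG}})$. Unless $\mathcal P=\mathcal{NP}$, there is no $\varepsilon>0$ for which a polynomial time algorithm guarantees the cost $C^*+O\big(\pi_{\max}(C^*/\pi_{\max})^{1/2-\varepsilon}\big)$.*

*Proof.* Let $0<\sigma\le1$ and $\ell_0=\pi_{\max}$. Let $\ell_{i+1}$ be the largest positive penalty that is at most $\ell_i/(1+\sigma)$, as long as one exists. Round every positive penalty, and the equal profit, up to the nearest $\ell_i$. This increases $C^{CG}$ by a factor of at most $1+\sigma$.

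One chain for each rounded value gives $L\le\sum_i\ell_i\le2\pi_{\max}/\sigma$. By Theorem 3 we obtain a partition of cost at most
$$(1+\sigma)C^{CG}+146\lambda^3\pi_{\max}/\sigma .$$
We try all powers of two $\sigma\in[1/(2n),1]$. Since $C^{CG}\le n\pi_{\max}$, one of them is within a factor 2 of $\min\{1,\sqrt{\lambda^3\pi_{\max}/C^{CG}}\}$. This proves the upper bound.

For the lower bounds, take the sequence $\rho$ of Proposition 10 with $H=k$. Then $\pi_{\max}=2k$, and
$$C_0:=\tfrac14\sum_j\pi_j$$
lies between $qk^2\pi_{\max}/2$ and $qk^2\pi_{\max}$. By Proposition 7 and (9), we have $C^*=C_0$ if N4DM has a solution, and $C^*\ge C_0+k\pi_{\max}/816$ otherwise. The lists of Theorem 8 have $q=4$ and $C^{CG}=C_0$, which gives the stated gap.

Now let $0<\varepsilon\le1/2$ and suppose that an algorithm has error at most $A\pi_{\max}(C^*/\pi_{\max})^{1/2-\varepsilon}$ for a constant $A$. If N4DM has a solution, this error is at most $A\pi_{\max}\sqrt q\,k^{1-2\varepsilon}$. Choose $k$, polynomial in $q$, with $k^{2\varepsilon}>816A\sqrt q$. The algorithm then decides N4DM. The reduction is polynomial, since the weights have $O(k^2+\log B)$ bits. ∎

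## 7. Conclusions

The worst-case additive gap of column generation with PKP pricing is governed by the movement of servers that visit the penalties in order of weight. Up to a factor $O(\log^3n)$, the same quantity is the best additive error that can be guaranteed in polynomial time, unless $\mathcal P\neq\mathcal{NP}$ fails. This separates the types of correlation in [6]. The five deterministic types have a polylogarithmic gap relative to $\pi_{\max}$, while a scatter of fixed relative width permits a gap of order $\pi_{\max}\sqrt n$.

Two questions remain open. First, some factor growing with $n$ is necessary in Theorem 3, because bin packing has $L=\pi_{\max}$ and an unbounded gap [7, 11, 14]. We do not know whether $\log^3n$ can be replaced by the single logarithm known for bin packing [9]. Second, our lower bounds use specially constructed weights, and they do not determine the typical gap of randomly generated instances.
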